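\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}

\title{Breaking ties at random in the minimum spanning trees of clock-like phylogenetic trees.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{KL} showed that if ties between tree-additive distances are broken by ranking the vertices, then the minimum spanning tree (MST) is a contraction of the phylogenetic tree. We ask what the MST looks like if the ties are broken at random instead, and we answer this question for the exact distances of clock-like trees. For every clock-like tree with $n$ leaves, the expected diameter of a random MST is $O(n^{\log_2(3/2)})$, and perfectly balanced trees attain this order. For trees drawn from Aldous's beta-splitting model, with any parameter $\beta>-2$, we determine the exponent of the diameter and prove that the rescaled MST converges to a random continuum tree. For Yule trees the exponent is $(\sqrt{17}-3)/2$, although the phylogenetic tree and all of its vertex-ranked MSTs have diameter $O(\log n)$ with high probability.
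\end{abstract}

\section{Introduction}
The method CLGrouping \citep{Choi} uses a minimum spanning tree (MST) of the distances between taxa as a skeleton for their phylogenetic tree. This presupposes that the MST can be obtained from the phylogenetic tree by contracting edges. \citet{KL} noticed that the correspondence can fail when distances are tied, after an implementation that imposed no order on the distances returned a wrong tree. They restored the correspondence by means of vertex-ranked MSTs (VRMSTs), and they examined how the balance of a clock-like tree affects the shape of its VRMSTs.

We study the trees that vertex ranking was designed to avoid. What does an MST look like if its ties are broken at random? We consider clock-like trees, whose distances contain many ties, and we measure the lengths of paths by counting edges. For a clock-like tree with $n$ leaves the possibilities range widely. The path that visits the leaves in planar order is always an MST, and it has diameter $n-1$. If the \emph{vertices} are ranked at random, the expected diameter is at most $4\log_2 n$ (Lemma \ref{lem:ranked}).

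We show that if the tied \emph{edges} are ordered at random, or if the MST is drawn uniformly, then the worst case is governed by the exponent
\[
\gamma=\log_2(3/2)=0.5849\ldots
\]
For every clock-like tree, binary or not, the path between two random vertices of the MST contains on average at most $n^{\gamma}$ vertices. Equality holds exactly for perfectly balanced trees. The expected diameter is $O(n^{\gamma})$ with an absolute constant, and this order is attained (Theorem \ref{thm:worst}).

We then show that polynomial diameters are typical. For the beta-splitting model of \citet{Aldous96}, with any parameter $\beta>-2$, we identify an exponent $\alpha\in(0,\gamma)$ such that the random MST, with distances divided by $n^{\alpha}$, converges to a random continuum tree (Theorem \ref{thm:limit}). For uniformly distributed topologies the limit is the Brownian continuum random tree. For Yule trees, which have the same shapes as Kingman's coalescent, $\alpha=(\sqrt{17}-3)/2$ and the limit is the dual tree of the recursive triangulation of the disk (Theorem \ref{thm:identify}). A Yule tree has diameter $O(\log n)$ with high probability \citep{Devroye}, and contracting edges cannot increase a diameter. Thus a random MST differs from every contraction of the Yule tree even on the largest scale.

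Some special cases have been studied under other names. If all distances are equal, a random MST is either a uniform labeled tree, with distances of order $n^{1/2}$ \citep{MeirMoon,Aldous91}, or the MST of a randomly weighted complete graph, with diameter of order $n^{1/3}$ \citep{ABR}. Joining two clusters at random vertices is a known model of aggregation, and \citet{BallWitten} computed growth exponents for merges with a fixed size ratio. The value $\gamma$ for even merges is therefore not new. Our contribution is that no pattern of merges exceeds it, for the mean distance or for the diameter. The recursive triangulation is due to \citet{CLG}. \citet{BS15} proved the convergence of its dual tree, and \citet{BS16} developed a theory of continuum trees that are glued together from finitely many copies of themselves. Their decompositions have a first macroscopic split, which beta-splitting trees lack if $\beta\le-1$. The limits obtained by \citet{HMPW} concern the beta-splitting trees themselves. To our knowledge, the MSTs of these trees have not been analyzed.

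\section{Terminology}
A clock-like tree $T$ is a rooted tree with positive edge lengths whose $n$ leaves are equally far from the root. The leaves are the labeled vertices. Every other vertex is hidden and has at least two children, and $T$ is binary if each has exactly two. A \emph{cluster} is the set of leaves that descend from some vertex. Single leaves count as clusters. A binary tree is \emph{perfectly balanced} if any two sibling clusters have the same size.

The distance graph $G$ is the complete graph on the leaves, weighted with their distances $d$ in $T$. These satisfy the ultrametric inequality $d(u,w)\le\max\{d(u,v),d(v,w)\}$. For a spanning tree $M$ of $G$, let $d_M(u,v)$ be the number of edges on the path from $u$ to $v$, and let $\diam(M)=\max_{u,v}d_M(u,v)$.

Given a ranking of the leaves, the VRMST is the output of Kruskal's algorithm when tied edges are sorted first by their higher-ranked end and then by their other end.

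\begin{definition}
A \emph{random MST} of $G$ is a tree that is obtained in either of the following ways.
\begin{enumerate}
\item[(U)] It is drawn uniformly from all MSTs of $G$.
\item[(K)] It is the output of Kruskal's algorithm when tied edges are listed in uniformly random order.
\end{enumerate}
\end{definition}
All of our results hold for both rules.

A \emph{Markov branching family} $(T_n)$ of random binary topologies is specified by distributions $\pi_n$ on $\{1,\dots,n-1\}$ with $\pi_n(a)=\pi_n(n-a)$. With probability $\pi_n(a)$, the two subtrees at the root of $T_n$ are independent copies of $T_a$ and $T_{n-a}$.

We write $\|\cdot\|_\ell$ for the $L^\ell$ norm of a random variable. The letter $K$ denotes a constant that may change from line to line, and $f\asymp g$ means that $f/g$ lies between two positive constants.

\section{Breaking ties with and without vertex ranks}
For comparison, we first bound the diameter of a VRMST by a standard argument about records.

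\begin{lemma}\label{lem:ranked}
If $T$ is clock-like and the ranking is uniformly random, then the expected diameter of the VRMST is at most $4\log_2 n$.
\end{lemma}

\begin{proof}
Consider the edges between different children of a cluster $C$. They are tied, and those at the top-ranked leaf of $C$ come first. Hence this leaf is joined to the top-ranked leaf of each child that does not contain it. The path from a leaf $u$ to the top-ranked leaf of $T$ therefore consists of the top-ranked leaves of the clusters that contain $u$. Let $h_u$ be the number of its edges.

List the leaves by increasing distance from $u$. Every cluster that contains $u$ is an initial segment of the list. Thus $h_u$ is at most the number of positions $i\ge2$ whose leaf outranks all earlier leaves. These events are independent and have probabilities $1/i$, so $\E\,2^{h_u}\le\prod_{i=2}^n(1+1/i)\le n$. By Jensen's inequality, $\E\max_u h_u\le\log_2\sum_u\E\,2^{h_u}\le2\log_2n$.
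\end{proof}

Random MSTs are described by the following construction.

\begin{definition}\label{def:ports}
Let $T$ be binary. In each cluster $C$ other than the set of all leaves, choose a \emph{port} $x_C\in C$, uniformly and independently. The tree $M(T)$ has one edge $\{x_A,x_B\}$ for each pair $A,B$ of sibling clusters.
\end{definition}

\begin{lemma}\label{lem:ports}
Let $M$ be a random MST of the distance graph of a clock-like tree $T$.
\begin{enumerate}[(i)]
\item There is a random binary tree $T'$, whose clusters include those of $T$, such that given $T'$ the tree $M$ is distributed as $M(T')$.
\item If $T$ is binary, then $M$ is distributed as $M(T)$, whatever the edge lengths are.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{run} is a list of the edges of an MST in order of non-decreasing weight. If the edges are added one at a time, the $i$th edge merges two components $A_i$ and $B_i$. We call the sequence of pairs $\{A_i,B_i\}$ the \emph{history} of the run. It defines a binary tree $T'$. For every $w$, the edges of weight at most $w$ have the same components in an MST as in $G$. Every cluster of $T$ is such a component, so it is a cluster of $T'$.

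Let $w$ be the weight of the $i$th edge. Leaves at distance less than $w$ are already connected when this edge is added, so all edges between $A_i$ and $B_i$ have weight at least $w$. By the ultrametric inequality they have weight exactly $w$. Consequently the runs with a given history are obtained by choosing, for each $i$, an arbitrary edge between $A_i$ and $B_i$. It remains to show that these choices are equally likely.

Under rule (U), put the tied edges of $M$ in uniformly random order. All MSTs have the same multiset of weights, so this produces a uniformly distributed run.

Under rule (K), the sets of edges between $A_i$ and $B_i$ partition the edges of $G$, and Kruskal's algorithm accepts the first edge of each set. Permuting the edges within each set gives an equally likely list with the same history. So the accepted edges are uniform and independent given the history.

This proves $(i)$. If $T$ is binary then $T'=T$, which gives $(ii)$.
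\end{proof}

\section{Relating the balance of a clock-like tree to the diameter of a random MST}
We first bound the path between two random vertices, and then pass from this path to the longest one. The two steps are combined in subsection \ref{ssec:worst}.

\subsection{The path between two random vertices}
For binary $T$, let $N_T$ be the number of vertices on the path in $M(T)$ between two independent uniform vertices. Define $N_C$ in the same way for the subtree on a cluster $C$. Throughout, $A$ and $B$ denote the clusters of the children of the root, and
\[
a=|A|,\qquad b=|B|,\qquad p=a/n,\qquad q=b/n.
\]
The ports $x_A$ and $x_B$ are uniform. Therefore $N_T$ is distributed as $N_A$ with probability $p^2$, as $N_B$ with probability $q^2$, and as the sum of independent copies of $N_A$ and $N_B$ with probability $2pq$. It follows that
\begin{align}
\E N_T&=p(1+q)\,\E N_A+q(1+p)\,\E N_B,\label{eq:first}\\
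\E N_T^2&=p(1+q)\,\E N_A^2+q(1+p)\,\E N_B^2+4pq\,\E N_A\,\E N_B.\label{eq:second}
\end{align}

\begin{lemma}\label{lem:two}
\leavevmode
\begin{enumerate}[(i)]
\item If $0<p<1$ and $q=1-p$, then $f(p)=p^{1+\gamma}(1+q)+q^{1+\gamma}(1+p)\le1$, with equality if and only if $p=1/2$.
\item Every binary tree $T$ satisfies $\E N_T\le n^{\gamma}$, with equality if and only if $T$ is perfectly balanced.
\item Every binary tree $T$ satisfies $\E N_T^2\le4n^{2\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. Put $\nu=1+\gamma=\log_23$ and $p=(1+t)/2$. For $|t|\le1$ the binomial series gives
\[
f(p)=\frac{(1+t)^{\nu}(3-t)+(1-t)^{\nu}(3+t)}{6}
=1+\frac13\sum_{j\ge1}\left[3\binom{\nu}{2j}-\binom{\nu}{2j-1}\right]t^{2j}.
\]
Since $1<\nu<2$, we have $\binom{\nu}{2j}>0>\binom{\nu}{2j-1}$ for $j\ge2$. Hence $f$ is a strictly convex function of $t^2\in[0,1]$. It equals $1$ at both ends of this interval, so it is smaller than $1$ in between.

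$(ii)$. We have $N_T=1$ if $n=1$. By induction and (\ref{eq:first}), $\E N_T\le f(p)n^{\gamma}\le n^{\gamma}$. Equality holds if and only if $p=1/2$ and equality holds in both subtrees.

$(iii)$. The inequalities $p^{\gamma}\le1-\gamma q$ and $q^{\gamma}\le1-\gamma p$ give
\[
p^{1+2\gamma}(1+q)+q^{1+2\gamma}(1+p)\le f(p)-\gamma pq\left[p^{\gamma}(1+q)+q^{\gamma}(1+p)\right]\le1-\gamma pq.
\]
By induction, (\ref{eq:second}) and part $(ii)$, we have $\E N_T^2/n^{2\gamma}\le4(1-\gamma pq)+4(pq)^{1+\gamma}$. This is at most $4$, because $(pq)^{\gamma}\le4^{-\gamma}=4/9<\gamma$.
\end{proof}

\subsection{Passing from a random path to the longest path}
We use a chaining argument. The difficulty is that an unbalanced tree may fall into very many pieces when it is cut into clusters of bounded size. We therefore keep only a few pieces at each scale, and show that the ports lead to them quickly.

For an integer $s\ge1$, let $R_s$ be the least $r$ such that every closed ball of radius $r$ in $M(T)$ contains more than $n2^{-s}$ vertices. Any two balls of radius $R_1$ meet, so $\diam(M(T))\le2R_1$.

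\begin{lemma}\label{lem:chain}
Let $0<\theta<1$, $\ell>1/\theta$ and $\Lambda\ge1$. Suppose that one of the following holds.
\begin{enumerate}[(a)]
\item $T$ is a fixed binary tree, and $\|N_C\|_\ell\le\Lambda|C|^{\theta}$ for every cluster $C$.
\item $T=T_n$ belongs to a Markov branching family, and $\|N_{T_j}\|_\ell\le\Lambda j^{\theta}$ for every $j$.
\end{enumerate}
Then $\|R_s\|_\ell\le K\Lambda\,s\,2^{-s(\theta-1/\ell)}n^{\theta}$ for all $s\ge1$, where $K$ depends only on $\theta$ and $\ell$.
\end{lemma}

\begin{proof}
Let $M=M(T)$. An \emph{$s$-core} is a minimal cluster with more than $n2^{-s}$ leaves. In every cluster $C$ choose a further independent uniform vertex $z_C$, and let $Z_s=\{z_C:C\text{ is an $s$-core}\}$. The set $Z_1$ has one element. If $n2^{-s}<1$, then $Z_s$ contains all vertices and $R_s=0$.

Fix $s$ with $\tau=n2^{-s}\ge1$. A cluster is \emph{large} if it has more than $\tau$ leaves, and a \emph{block} is a maximal cluster that is not large. The blocks partition the leaves. Every $s$-core is the union of two sibling blocks, and every other block has a large sibling. In Steps 1 and 2 we condition on the blocks and the large clusters.

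\emph{Step 1: a walk to $Z_s$.} Let $y_Q$ be an independent uniform vertex of a block $Q$, and start a walk in $M$ at $y_Q$. If the current block $Q'$ has a large sibling $D$, move within $Q'$ to $x_{Q'}$, cross the edge to $x_D$, and continue from the block that contains $x_D$. If the current block lies in an $s$-core $C$, move to $z_C$ and stop.

Let $D_1,\dots,D_J$ be the large clusters that are entered in this way. The block containing $x_{D_i}$ is a proper subcluster of $D_i$. Hence its sibling $D_{i+1}$ is a proper subcluster of $D_i$ that does not contain $x_{D_i}$. In particular the walk ends, and $x_{D_i}$ is uniform in $D_i$ given the earlier steps.

Call step $i$ a failure if $i<J$ and $|D_{i+1}|>|D_i|/2$, and a success otherwise. The subclusters of $D_i$ with more than $|D_i|/2$ leaves form a chain, and a failure requires $x_{D_i}$ to lie outside the smallest of them. So each step fails with conditional probability less than $1/2$. There are at most $s$ successes, since $\tau<|D_i|\le n$. Thus $J$ is stochastically dominated by a sum of $s$ geometric variables of mean $2$, and $\|J\|_\ell\le Ks$.

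\emph{Step 2: the length of the walk.} Condition in addition on which block contains $x_D$, for every large cluster $D$ with a port, and on which block contains $z_C$, for every $s$-core $C$. This determines the sequence of at most $J+2$ blocks that the walk traverses. In each of them the walk joins two vertices that are still independent, uniform in the block, and independent of the subtree of $M$ on the block. By (a) or (b), the number of vertices visited in the block has conditional $L^\ell$ norm at most $\Lambda\tau^{\theta}$. Minkowski's inequality and Step 1 give
\begin{equation}\label{eq:walk}
\|d_M(y_Q,Z_s)\|_\ell\le K\Lambda s\tau^{\theta}.
\end{equation}

\emph{Step 3: consecutive scales.} Let $e_s=\max_{z\in Z_{s+1}}d_M(z,Z_s)$. An $(s+1)$-core $C$ is a single leaf or has two children of size at most $\tau/2$. Thus $\tau/2<|C|\le\tau$, and $C$ fills more than half of some block $Q$. Different cores lie in different blocks. Given $T$, the vertex $z_C$ is independent of $M$ and $Z_s$, and its distribution is at most twice that of $y_Q$. Fewer than $2^{s+1}$ blocks have more than $\tau/2$ leaves, so (\ref{eq:walk}) gives
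\[
\E e_s^{\ell}\le2\,\E\sum_{Q:\,|Q|>\tau/2}d_M(y_Q,Z_s)^{\ell}\le2^{s+2}(K\Lambda s\tau^{\theta})^{\ell}.
\]
For scales $t$ with $n2^{-t}<1$ we have $e_t=0$. Every vertex is within distance $\sum_{t\ge s}e_t$ of $Z_s$, and since $\theta>1/\ell$,
\begin{equation}\label{eq:sum}
\Big\|\sum_{t\ge s}e_t\Big\|_\ell\le K\Lambda\,s\,2^{-s(\theta-1/\ell)}n^{\theta}.
\end{equation}
Taking $s=1$ shows that $\|\diam(M)\|_\ell\le K\Lambda n^{\theta}$.

\emph{Step 4: balls.} Let $\Delta$ be the largest diameter of a subtree of $M$ on a block. Applying the last bound to each block, conditionally on the partition into blocks, we get
\[
\E\Delta^{\ell}\le(K\Lambda)^{\ell}\,\E\sum_Q|Q|^{\theta\ell}\le(K\Lambda)^{\ell}\,n\tau^{\theta\ell-1}=2^s(K\Lambda\tau^{\theta})^{\ell}.
\]
Every ball of radius $\sum_{t\ge s}e_t+2\Delta+1$ contains an $s$-core. Together with (\ref{eq:sum}) and $1\le\tau^\theta$, this proves the lemma.
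\end{proof}

\subsection{The worst clock-like tree}\label{ssec:worst}
\begin{thm}\label{thm:worst}
Let $T$ be a clock-like tree with $n$ leaves, let $M$ be a random MST of its distance graph, and let $\gamma=\log_2(3/2)$.
\begin{enumerate}[(i)]
\item We have $n^{-2}\sum_{u,v}\E\,d_M(u,v)\le n^{\gamma}-1$, where the sum is over all ordered pairs of leaves. Equality holds if and only if $T$ is binary and perfectly balanced.
\item We have $\E\diam(M)\le Kn^{\gamma}$ for an absolute constant $K$. If $T$ is perfectly balanced, then $\E\diam(M)\ge n^{\gamma}-1$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on the binary tree $T'$ of Lemma \ref{lem:ports}.

$(i)$. The left side equals $\E N_{T'}-1$. By Lemma \ref{lem:two} $(ii)$ the inequality holds, with equality if and only if $T'$ is almost surely perfectly balanced. This settles the case of binary $T$. Otherwise some cluster has three children $C_1,C_2,C_3$, with $|C_3|\le|C_1|$. With positive probability the history merges $C_1$ with $C_2$, and then their union with $C_3$. The second merge is uneven, so the inequality is strict.

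$(ii)$. By Lemma \ref{lem:two} $(iii)$, Lemma \ref{lem:chain} applies to $T'$ with $\theta=\gamma>1/2$ and $\ell=\Lambda=2$. This gives the upper bound. The lower bound follows from $(i)$.
\end{proof}

\section{Random MSTs of random phylogenetic trees}
For $\beta>-2$, the beta-splitting model \citep{Aldous96} is the Markov branching family with
\[
\pi_n(a)\propto\frac{\Gamma(\beta+1+a)\,\Gamma(\beta+1+n-a)}{a!\,(n-a)!}.
\]
The value $\beta=0$ gives Yule trees, and $\beta=-3/2$ gives the uniform distribution on rooted binary leaf-labeled topologies. Values near $-1$ have been found to fit published phylogenies \citep{Blum}. We fix $\beta$, and constants may now depend on it. We give $T_n$ arbitrary clock-like edge lengths, and let $M_n$ be a random MST. By Lemma \ref{lem:ports} we may take $M_n=M(T_n)$.

The next three subsections treat the exponent, the mean distance, and the joint moments of distances. The limit theorem is proved in subsection \ref{ssec:limit}.

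\subsection{Identifying the exponent}
Let $\rho_n$ be the distribution with $\rho_n(a)\propto pq\,\pi_n(a)$, and let $\E_n$ denote expectation over $a$ drawn from $\rho_n$. Let $X$ have the distribution $\mathrm{Beta}(\beta+2,\beta+2)$, and put $\bar X=1-X$. Under $\rho_n$, the number $a-1$ is distributed as a binomial variable with $n-2$ trials and random success probability $X$. With this coupling, and by Stirling's formula,
\begin{equation}\label{eq:rho}
\E|p-X|\le Kn^{-1/2},\qquad\rho_n(a)\asymp n^{-1}(pq)^{\beta+1}.
\end{equation}

For $k\ge2$ let $w_k(p)=p^{k-2}(p+kq)$. Then $p\,w_k(p)$ is the probability that at least $k-1$ of $k$ independent uniform vertices lie in $A$. We will meet recurrences of the form
\begin{equation}\label{eq:rec}
u_n=\sum_a\pi_n(a)\left[p\,w_k(p)\,u_a+q\,w_k(q)\,u_b+2pq\,t_n(a)\right],\qquad n\ge2.
\end{equation}
The symmetry of $\pi_n$ gives $\sum_a2p\,\pi_n(a)=1$, and it turns (\ref{eq:rec}) into
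\begin{equation}\label{eq:L}
(L_ku)_n=\E_n\,t_n(a),\qquad\text{where}\quad(L_ku)_n=\E_n\,\frac{u_n-w_k(p)u_a}{q}.
\end{equation}
For $\sigma\ge0$ define
\[
\psi_{k,\sigma}(x)=\frac{1-w_k(x)x^{\sigma}}{1-x},\qquad\Psi_k(\sigma)=\E\,\psi_{k,\sigma}(X).
\]
Since $w_k(1)=1$, the singularity at $x=1$ is removable, and $\Psi_k$ is continuous. For $\sigma>0$ the function $\psi_{k,\sigma}$ is H\"older continuous on $[0,1]$ with exponent $\min\{\sigma,1\}$. So by (\ref{eq:rho}) the sequence $n^{\sigma}$ satisfies
\begin{equation}\label{eq:power}
L_k\,n^{\sigma}=n^{\sigma}\,\E_n\psi_{k,\sigma}(p)=n^{\sigma}\left(\Psi_k(\sigma)+O(n^{-\min\{\sigma,1\}/2})\right).
\end{equation}

\begin{lemma}\label{lem:exponent}
\leavevmode
\begin{enumerate}[(i)]
\item The function $\Psi_2$ has a unique zero $\alpha$, and $0<\alpha<\gamma$. That is, $\alpha$ is determined by
\begin{equation}\label{eq:alpha}
\E\,\frac{1-X^{\alpha}}{1-X}=\E X^{\alpha},\qquad X\sim\mathrm{Beta}(\beta+2,\beta+2).
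\end{equation}
\item $\Psi_k(\sigma)>0$ if $k=2$ and $\sigma>\alpha$, or if $k\ge3$ and $\sigma>0$.
\item If $\sigma>0$, $\Psi_k(\sigma)>0$ and $(L_ku)_n/n^{\sigma}\to t$, then $u_n/n^{\sigma}\to t/\Psi_k(\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ and $(ii)$. Since $X$ and $\bar X$ have the same distribution,
\[
\Psi_k(\sigma)=\E\,\frac{1-X^{1+\sigma}w_k(X)-\bar X^{1+\sigma}w_k(\bar X)}{2X\bar X}.
\]
Lemma \ref{lem:two} $(i)$ now gives $\Psi_2(\gamma)>0$. Moreover $\Psi_2$ is strictly increasing and $\Psi_2(0)=-1$. If $k\ge3$, then $Xw_k(X)$ and $\bar Xw_k(\bar X)$ are the probabilities of disjoint events, so the numerator is positive for $\sigma>0$.

$(iii)$. Choose $0<\sigma'<\sigma$ with $\Psi_k(\sigma')>0$. For $\eta>0$ and $K\ge0$ let
\[
v_n=\left(t/\Psi_k(\sigma)+\eta\right)n^{\sigma}+Kn^{\sigma'}-u_n.
\]
By (\ref{eq:power}) there is an $n_0$, independent of $K$, such that $(L_kv)_n\ge0$ for $n>n_0$. Choose $K$ so that $v_n\ge0$ for $n\le n_0$. For $n>n_0$ we have $v_n\,\E_n[1/q]\ge\E_n[w_k(p)v_a/q]$, so $v_n\ge0$ for all $n$ by induction. Hence $\limsup u_n/n^{\sigma}\le t/\Psi_k(\sigma)$. The same argument applies to $-u$.
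\end{proof}

For $\beta=0$, equation (\ref{eq:alpha}) reads $3\alpha/(\alpha+2)=6/((\alpha+2)(\alpha+3))$, so $\alpha=(\sqrt{17}-3)/2\approx0.562$. For $\beta=-1$ its solution is $\alpha\approx0.539$. For $\beta=-3/2$ both sides equal $2/\pi$ at $\alpha=1/2$.

\subsection{Convergence of the mean distance}
Let $\mu_n=\E N_{T_n}$. By (\ref{eq:first}) we have $L_2\mu=0$. Lemma \ref{lem:exponent} $(iii)$ does not apply at $\sigma=\alpha$, and we use a coupling argument in the manner of Doeblin instead.

\begin{lemma}\label{lem:mean}
The sequence $r_n=\mu_n/n^{\alpha}$ converges to a limit $c_1\in(0,\infty)$.
\end{lemma}

\begin{proof}
Put $\kappa_n(a)=\rho_n(a)(1+q)p^{\alpha}/q$ and $\varepsilon_n=\E_n\psi_{2,\alpha}(p)$. By (\ref{eq:power}) we have $\varepsilon_n=O(n^{-\alpha/2})$. The equation $L_2\mu=0$ becomes
\begin{equation}\label{eq:harmonic}
\sum_{a<n}\kappa_n(a)(r_a-r_n)=\varepsilon_nr_n.
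\end{equation}
Let $\lambda=\alpha+\beta+2>0$. From (\ref{eq:rho}) and the definition of $\kappa$ we obtain, for $j\ge2$,
\begin{equation}\label{eq:kappa}
\kappa_j(a)\asymp a^{\lambda-1}j^{-\lambda}\quad\text{for }a\le j/2,\qquad\sum_{a<j}\kappa_j(a)(j-a)\le2j.
\end{equation}

Let $\xi_t$ be the continuous-time Markov chain that starts at $n$, jumps from $j$ to $a<j$ at rate $\kappa_j(a)$, and is absorbed at $1$ at time $\zeta$. Let $G_n(j)$ be the expected time that it spends at $j\ge2$. By (\ref{eq:kappa}), the total rate of jumps from $j$ into $[1,j/2]$ is bounded below. So the expected time spent in any interval $[j,2j)$ is at most $K$, and
\begin{equation}\label{eq:error}
\sum_{j>m}G_n(j)|\varepsilon_j|\le Km^{-\alpha/2}\qquad\text{for all }m\ge1.
\end{equation}
For $n>m$, let $H_{n,m}$ be the distribution of the first state that the chain visits in $[1,m]$. For every sequence $\phi$, Dynkin's formula states that
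\begin{equation}\label{eq:dynkin}
\sum_{a\le m}H_{n,m}(a)\phi_a-\phi_n=\sum_{j>m}G_n(j)\sum_{a<j}\kappa_j(a)(\phi_a-\phi_j).
\end{equation}

\emph{Upper and lower bounds.} Taking $\phi=r$ gives
\begin{equation}\label{eq:average}
\Big|r_n-\sum_{a\le m}H_{n,m}(a)r_a\Big|\le Km^{-\alpha/2}\max_{j\le n}r_j.
\end{equation}
If $m$ is so large that $Km^{-\alpha/2}\le1/2$, then $\max_{j\le n}r_j\le2\max_{j\le m}r_j$ for all $n$. Thus $r$ is bounded. Next, $\sum_a\kappa_n(a)+\varepsilon_n=\E_n[1/q]>0$. Conditioning on the first jump and using (\ref{eq:harmonic}), induction from $r_1=1$ gives $r_n=\E\exp(-\int_0^{\zeta}\varepsilon_{\xi_t}\,dt)$. By Jensen's inequality and (\ref{eq:error}), $r$ is bounded away from zero.

\emph{The entrance distribution.} Let $m\ge2$ and $n\ge2m$, and put $g=\sum_{j>m}G_n(j)(m/j)^{\lambda}$. For $a\le m/2$, (\ref{eq:kappa}) gives
\[
H_{n,m}(a)=\sum_{j>m}G_n(j)\kappa_j(a)\asymp g\,a^{\lambda-1}m^{-\lambda}.
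\]
Summing over $a\le m/2$ shows that $g\le K$. For a lower bound, take $\phi_j=\min\{1,\max\{0,2-j/m\}\}$ in (\ref{eq:dynkin}). The left side equals $1$. If $m<j\le4m$, the inner sum on the right is at most $2j/m\le8$. If $j>4m$, it is at most $\sum_{a\le2m}\kappa_j(a)\le K(m/j)^{\lambda}$. Hence $1\le Kg$, and
\begin{equation}\label{eq:entrance}
H_{n,m}(a)\asymp a^{\lambda-1}m^{-\lambda}\qquad\text{for }a\le m/2,\ n\ge2m.
\end{equation}

\emph{Convergence.} By (\ref{eq:entrance}) there is a constant $\delta>0$ such that $H_{n,m}$ and $H_{n',m}$ have total variation distance at most $1-\delta$ whenever $n,n'\ge2m$. Both give mass $O(m^{-\lambda/2})$ to $[1,\sqrt m]$. Since $r$ is bounded, (\ref{eq:average}) implies
\[
\sup_{n,n'\ge2m}|r_n-r_{n'}|\le(1-\delta)\sup_{a,a'\ge\sqrt m}|r_a-r_{a'}|+o(1)\qquad\text{as }m\to\infty.
\]
Both suprema tend to $\limsup r_n-\liminf r_n$, which is therefore zero.
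\end{proof}

\subsection{Convergence of the distances between several vertices}
Let $y_1,\dots,y_k$ be independent uniform vertices of $M_n$, where $k\ge2$, and let $N_{ij}=d_{M_n}(y_i,y_j)+1$.

\begin{lemma}\label{lem:moments}
\leavevmode
\begin{enumerate}[(i)]
\item If $F$ is a monomial of degree $m$ in the variables $N_{ij}$, $i<j$, then $\E F/n^{\alpha m}$ converges to a finite limit $c_F$.
\item The array $(N_{ij}/n^{\alpha})_{i<j}$ converges in distribution.
\item The limit $D$ of $N_{12}/n^{\alpha}$ is almost surely positive.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$. Write $u_n^F=\E F$. We use induction on $m$, and for fixed $m$ on $k$. The case $m=0$ is trivial, and the case $m=1$, $k=2$ is Lemma \ref{lem:mean}. In all other cases $\Psi_k(\alpha m)>0$.

Condition on $a$ and on $S=\{i:y_i\in A\}$. A given set $S$ has probability $p^{|S|}q^{k-|S|}$. Suppose that $1\le|S|\le k-1$. Write $N_{ij}=N_{ij}^A+N_{ij}^B$, counting the vertices of the path in $A$ and in $B$ separately. If $i,j\notin S$ then $N_{ij}^A=0$. Otherwise $N_{ij}^A$ counts the vertices on a path between two of the $|S|+1$ independent uniform vertices $x_A$ and $y_h$, $h\in S$, of $A$. The same holds for $B$. Expanding $F$ therefore gives a sum of products $F_AF_B$ of independent monomials, on $|S|+1$ and $k-|S|+1$ sampled vertices, whose degrees $m_A$ and $m_B$ add up to $m$.

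If $|S|=k-1$, the term with $m_A=m$ has expectation $u_a^F$, because $x_A$ takes the place of the missing vertex. Together with the case $|S|=k$, these terms contribute $p\,w_k(p)\,u_a^F$. The corresponding terms for $B$ contribute $q\,w_k(q)\,u_b^F$. Thus $u^F$ satisfies (\ref{eq:rec}), where $2t_n(a)$ is a fixed finite sum of terms
\[
p^{|S|-1}q^{k-|S|-1}\,u_a^{F_A}\,u_b^{F_B},\qquad1\le|S|\le k-1.
\]
In these terms each of $F_A$ and $F_B$ has degree less than $m$, or is a monomial on fewer than $k$ vertices. By induction, $u_a^{F_A}/n^{\alpha m_A}=c_{F_A}p^{\alpha m_A}+o(1)$ uniformly in $a$, and likewise for $B$. So $t_n(a)/n^{\alpha m}=t(p)+o(1)$ uniformly, for a continuous function $t$ on $[0,1]$. By (\ref{eq:L}) and Lemma \ref{lem:exponent} $(iii)$, the limit $c_F$ exists and satisfies
\begin{equation}\label{eq:cF}
\Psi_k(\alpha m)\,c_F=\E\,t(X).
\end{equation}

$(ii)$. Let $c_m$ be the limit for $F=N_{12}^m$. Then (\ref{eq:cF}) reads
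\begin{equation}\label{eq:cm}
\Psi_2(\alpha m)\,c_m=\sum_{j=1}^{m-1}\binom mj c_jc_{m-j}\,\E\left[X^{\alpha j}\bar X^{\alpha(m-j)}\right].
\end{equation}
For $m\ge2$ we have $\Psi_2(\alpha m)\ge\Psi_2(2\alpha)>0$, and the expectations are at most $1$. Comparison with the recurrence for the Catalan numbers gives $c_m/m!\le K^m$. Hence the limiting joint moments determine a unique distribution, and the method of moments applies.

$(iii)$. Let $h(z)=1-\E e^{-zD}$. Equation (\ref{eq:cm}) also holds for $m=1$, where both sides vanish. Multiplying it by $-(-z)^m/m!$ and summing over $m\geq 1$ gives, for small $|z|$,
\[
\E\,\frac{h(z)-h(zX^{\alpha})}{\bar X}=\E\left[h(zX^{\alpha})\left(1-h(z\bar X^{\alpha})\right)\right].
\]
If $\operatorname{Re}z>0$, the left integrand has modulus at most $c_1|z|$. Both sides are therefore analytic in this half-plane, and the identity holds for all real $z>0$. For such $z$, the concavity of $h$ gives $h(zX^{\alpha})\ge Xh(z)$, so the left integrand lies in $[0,1]$. Letting $z\to\infty$, dominated convergence gives $0=\Prob(D>0)\,\Prob(D=0)$. Since $\E D=c_1>0$, we conclude that $\Prob(D=0)=0$.
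\end{proof}

\subsection{The scaling limit}\label{ssec:limit}
Let $n^{-\alpha}M_n$ denote the vertex set of $M_n$, with the metric $n^{-\alpha}d_{M_n}$ and the uniform probability measure. We use the Gromov--Hausdorff--Prokhorov (GHP) topology on compact metric probability spaces, and two standard facts about it.

First, the distribution of a random compact space whose measure has full support is determined by the distributions of the distance arrays of $k$ sampled points, $k\ge2$ (\citealp{GPW}; see also \citealp[Section 2.1]{BS16}).

Second, let $\eta_1,\eta_2,\ldots$ be positive numbers that tend to zero. The spaces of diameter at most $2\eta_1$ in which, for every $s$, each closed ball of radius $\eta_s$ has mass at least $2^{-s}$, form a compact set. Indeed, the conditions are preserved by limits, and each such space is covered by $2^s$ balls of radius $2\eta_s$. All spaces in this set have full support. This use of lower bounds on mass follows \citet{ALW}.

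\begin{thm}\label{thm:limit}
Let $\beta>-2$. Let $M_n$ be a random MST of the distance graph of a beta-splitting tree with $n$ leaves and arbitrary clock-like edge lengths. Let $\alpha\in(0,\gamma)$ be the solution of (\ref{eq:alpha}).
\begin{enumerate}[(i)]
\item The space $n^{-\alpha}M_n$ converges in distribution, in the GHP topology, to a random compact real tree $\mathcal M_\beta$. Almost surely, $\mathcal M_\beta$ has positive diameter and its measure has full support.
\item $\E\diam(M_n)/n^{\alpha}$ converges to $\E\diam(\mathcal M_\beta)\in(0,\infty)$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix an integer $\ell>1/\alpha$ and put $\delta=\alpha-1/\ell$. By Lemma \ref{lem:moments} $(i)$, condition (b) of Lemma \ref{lem:chain} holds with $\theta=\alpha$. Let $\eta_s=\eta\,2^{-s\delta/2}$, where $\eta>0$. By Markov's inequality,
\[
\Prob\left(R_s>\eta_sn^{\alpha}\text{ for some }s\right)\le\frac K\eta\sum_{s\ge1}s\,2^{-s\delta/2}.
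\]
This tends to zero as $\eta\to\infty$, uniformly in $n$. By the second fact the sequence $n^{-\alpha}M_n$ is tight, and all subsequential limits have full support. By Lemma \ref{lem:moments} $(ii)$ and the first fact, these limits have the same distribution. The limit is a real tree, since it is a limit of trees whose edge lengths tend to zero. Its diameter is positive by Lemma \ref{lem:moments} $(iii)$. This proves $(i)$.

The diameter is continuous in the GHP topology, and $\diam(M_n)/n^{\alpha}$ is bounded in $L^\ell$ with $\ell>1$. This proves $(ii)$.
\end{proof}

\subsection{Identifying the limit for uniform trees and Yule trees}
The Brownian continuum random tree is the limit of a uniform labeled tree on $n$ vertices with distances divided by $\sqrt n$ \citep{Aldous91}. The mean distance in the labeled tree is asymptotic to $\sqrt{\pi n/2}$ \citep{MeirMoon}.

In the recursive triangulation of the disk \citep{CLG}, uniformly random chords are proposed one after another, and a chord is kept if it crosses no chord that was kept before. \citet[Theorems 1.1, 1.2 and 2.1]{BS15} proved that the rescaled number of chords separating two points of the circle converges uniformly. The limit defines a real tree $\mathcal D$, which is rooted at a fixed point of the circle and carries the image of the uniform measure. Its diameter has finite moments of all orders. They also proved that $\mathcal D$ has the following decomposition in distribution, with $\alpha=(\sqrt{17}-3)/2$. Take two independent copies of $\mathcal D$, and an independent variable $W$ with density $2w$ on $[0,1]$. Multiply the masses of the copies by $W$ and $1-W$, and their distances by $W^{\alpha}$ and $(1-W)^{\alpha}$. Then glue the root of the second copy to a point sampled from the first.

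\begin{thm}\label{thm:identify}
Up to a constant factor in the metric,
\begin{enumerate}[(i)]
\item $\mathcal M_{-3/2}$ is distributed as the Brownian continuum random tree, and
\item $\mathcal M_0$ is distributed as $\mathcal D$, with the root forgotten.
\end{enumerate}
\end{thm}

\begin{proof}
The equations (\ref{eq:cF}) determine all limiting moments from $c_1$ and the distribution of $X$, and a moment of degree $m$ is proportional to $c_1^m$. So it suffices to show that the moments of the two named trees satisfy the same equations.

$(i)$. Delete a uniformly chosen edge from a uniform labeled tree, and order the two sides at random. Given their vertex sets, the sides are independent uniform trees, and the ends of the deleted edge are independent uniform vertices \citep[compare][]{Pitman}. By Cayley's formula, the uniform labeled tree is therefore isomorphic in distribution to $M(T_n')$, where $(T_n')$ is the Markov branching family with $\pi_n'(a)\propto\binom na a^{a-1}b^{b-1}$. Under the tilted distribution, which is proportional to $\binom na a^ab^b$, Stirling's formula shows that $p$ converges in distribution to $\mathrm{Beta}(1/2,1/2)$. This is the distribution of $X$ for $\beta=-3/2$.

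The proofs of Lemma \ref{lem:exponent} $(iii)$ and Lemma \ref{lem:moments} $(i)$ use only the convergence of $p$ in distribution, with no rate, and the convergence of $\mu_n/n^{\alpha}$. Both hold for $(T_n')$, with $\alpha=1/2$. Hence its limiting moments satisfy (\ref{eq:cF}).

$(ii)$. The distribution of the chords is invariant under rotation, so $\mathcal D$ has the same distribution when it is rerooted at a sampled point. In the decomposition of the unrooted tree, both copies are thus glued at sampled points. This description is symmetric in the two copies, so we may replace $W$ by a uniform variable $p$. We now expand a monomial in the distances between $k$ sampled points, exactly as in the proof of Lemma \ref{lem:moments} $(i)$. All moments are finite, and on a copy of mass $p$ a moment of degree $m$ is multiplied by $p^{\alpha m}$. This gives (\ref{eq:cF}) for the variable $X$ whose density is proportional to $x(1-x)$. That is the distribution $\mathrm{Beta}(2,2)$, which belongs to $\beta=0$.
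\end{proof}

\section{Distances that are not clock-like}
Theorem \ref{thm:worst} does not extend to all tree-additive distances. In an unrooted caterpillar whose edges all have length one, every MST joins only leaves that are attached to the same hidden vertex or to adjacent ones. Its diameter is therefore at least $n-3$.

Our results also assume exact ties. If distances are estimated from sequences, then ties are broken by estimation errors, which are correlated, and the ports of Definition \ref{def:ports} need not be independent or uniform. We do not know the exponent of the diameter in that setting.

\end{document}
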